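# A Short Proof of the Comparison Theorem for the Preconditioned AOR Iterative Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an irreducible $Z$-matrix with unit diagonal. Liu and Chen showed that partial elimination of the first column of $A$ makes a convergent AOR iteration converge faster and a divergent one diverge faster, and that it preserves a spectral radius equal to $1$. They assume $a_{i1}a_{1i}<1$ for $i\ge2$ and $0\le\gamma\le\omega\le1$, $\omega\ne0$, $\gamma\ne1$. We give a short proof that quotes only the Perron–Frobenius theorem. It needs no irreducibility of the preconditioned system, so partial and complete elimination are covered at once. For $0\le\gamma<1$ and $0<\omega\le1$, the argument extends to every nonnegative preconditioner $P\ne I$ with unit diagonal for which $PA$ is a $Z$-matrix with positive diagonal. Two examples illustrate the results.

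## 1. Introduction

Matrices with nonpositive off-diagonal entries arise from discretized differential equations, Markov chains, and complementarity problems, and iterative methods for them are usually studied through nonnegative matrices (see [1, 2]). Consider the linear system

$$Ax=b,\qquad A=(a_{ij})=I-L-U\in R^{n\times n},\quad n\ge2, \tag{1.1}$$

with $L$ strictly lower and $U$ strictly upper triangular. The AOR method of Hadjidimos [3] has the iteration matrix

$$T_{\gamma,\omega}=(I-\gamma L)^{-1}\left[(1-\omega)I+(\omega-\gamma)L+\omega U\right]. \tag{1.2}$$

Given a preconditioner $P$, split $\widetilde A=PA=\widetilde D-\widetilde L-\widetilde U$ into diagonal, strictly lower, and strictly upper triangular terms. The same method, applied to $\widetilde Ax=Pb$, has the iteration matrix

$$\widetilde T_{\gamma,\omega}=(\widetilde D-\gamma\widetilde L)^{-1}\left[(1-\omega)\widetilde D+(\omega-\gamma)\widetilde L+\omega\widetilde U\right]. \tag{1.3}$$

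Milaszewicz [4] accelerated the Jacobi and Gauss–Seidel methods by eliminating a column. Hadjidimos et al. [5] introduced parameters $\alpha_i\in[0,1]$ into this elimination by taking

$$P=I+S_\alpha=\begin{bmatrix}1&0&\cdots&0\\-\alpha_2a_{21}&1&\cdots&0\\ \vdots&\vdots&\ddots&\vdots\\-\alpha_na_{n1}&0&\cdots&1\end{bmatrix}. \tag{1.4}$$

In 2010, Liu and Chen [6, Theorem 3.3] proved a strict comparison between the spectral radii of (1.2) and (1.3) for irreducible $Z$-matrices and $\alpha_i\in(0,1)$. They show that both iteration matrices are irreducible, decompose $S_\alpha U$ into three parts, and expand the action of $\widetilde T_{\gamma,\omega}$ on a Perron vector of $T_{\gamma,\omega}$. When all $\alpha_i=1$, the matrix $\widetilde A$ is reducible, and they use a further hypothesis and a second proof [6, Theorem 3.4]; see also [7, 8].

The closest earlier work, and the simplest approach known to us, is that of Song [9]. Song pairs a right Perron vector of one iteration matrix with a left Perron vector of the other [9, Lemma 2.11]. Our identity (3.4) is this pairing. To obtain strict inequalities from Song's lemmas, one computes the difference of the two splittings [9, Lemma 3.2] and then shows that one of two vectors attached to the preconditioned system is positive, for instance by using irreducibility of $\widetilde A$ and [9, Lemma 2.8]. Strict comparisons for general splittings are studied in [10, 11].

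The proof below dispenses with both of these steps. The inequality $\widetilde A\le A+S_\alpha$ replaces the computation. For strictness, we observe that if the comparison were not strict, the left Perron vector of $\widetilde T_{\gamma,\omega}$ would be an eigenvector of the *original* iteration matrix, which is irreducible. This is in the spirit of the classical proof that the Perron root is strictly monotone [2]. Thus irreducibility of the preconditioned system is never needed, and the case $\alpha_i=1$ requires no separate treatment.

Section 2 collects the preliminaries. Section 3 proves the main theorem of [6] and recovers the other comparison theorems of that paper; its separate convergence result for $H$-matrices is not considered. Section 4 treats general preconditioners, and Section 5 gives two examples.

## 2. Preliminaries

Inequalities between matrices or vectors are entrywise, and $x>0$ means that every entry of $x$ is positive. The spectral radius of $B$ is $\rho(B)$. Eigenvectors are nonzero by convention.

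*Definition 2.1.* A real square matrix is a *$Z$-matrix* if its off-diagonal entries are nonpositive. It is *irreducible* if the directed graph of its nonzero off-diagonal entries is strongly connected.

**Lemma 2.2** (Perron–Frobenius theorem, see [1, Chapter 2]). *A square matrix $B\ge0$ has nonnegative right and left eigenvectors for the eigenvalue $\rho(B)$. If $B$ is irreducible, then every nonnegative right or left eigenvector of $B$ is positive.*

For a matrix $B=D_B-L_B-U_B$, split as in Section 1, put

$$\Phi(B)=D_B-\gamma L_B,\qquad T(B)=I-\omega\,\Phi(B)^{-1}B, \tag{2.1}$$

the latter when $D_B$ is nonsingular. Then $T_{\gamma,\omega}=T(A)$ and $\widetilde T_{\gamma,\omega}=T(\widetilde A)$. The map $\Phi$ multiplies each entry of $B$ by $1$, $\gamma$, or $0$, according to its position. Hence it is linear, and for $\gamma\ge0$ it preserves inequalities.

The next lemma is well known (compare [6, 9]), and we include its proof.

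**Lemma 2.3.** *Let $B$ be a $Z$-matrix with positive diagonal, and let $0\le\gamma\le1$, $0<\omega\le1$. Then $\Phi(B)^{-1}\ge D_B^{-1}\ge0$ and $T(B)\ge0$. If $B$ is irreducible and $\gamma<1$, then $T(B)$ is irreducible.*

*Proof.* We have $\Phi(B)^{-1}=\sum_{k=0}^{n-1}(\gamma D_B^{-1}L_B)^kD_B^{-1}\ge D_B^{-1}$. Therefore

$$T(B)=(1-\omega)I+\omega\,\Phi(B)^{-1}\left[(1-\gamma)L_B+U_B\right]\ge\omega(1-\gamma)D_B^{-1}(L_B+U_B), \tag{2.2}$$

which gives both claims about $T(B)$. □

From now on we write $M=\Phi(A)=I-\gamma L$, $\widetilde M=\Phi(\widetilde A)$, $T=T_{\gamma,\omega}$, $\widetilde T=\widetilde T_{\gamma,\omega}$, and $S=S_\alpha$.

## 3. Comparison Theorems for $Z$-Matrices

In this section $P=I+S$ is the preconditioner (1.4). We begin with the main theorem.

**Theorem 3.1.** *Let $A=I-L-U$ be an irreducible $Z$-matrix, and let $0\le\gamma<1$, $0<\omega\le1$. Suppose that $\alpha_i\in[0,1]$ and $\alpha_ia_{i1}a_{1i}<1$ for $i=2,\dots,n$, and that $S\ne0$. Then*

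(a) $\rho(\widetilde T)<\rho(T)$ *if* $\rho(T)<1$;

(b) $\rho(\widetilde T)=1$ *if* $\rho(T)=1$;

(c) $\rho(\widetilde T)>\rho(T)$ *if* $\rho(T)>1$.

*Proof.* Since $A\le I$ and $S\ge0$,

$$\widetilde A=A+SA\le A+S. \tag{3.1}$$

As $S\le L$, this shows that $\widetilde A$ is a $Z$-matrix. Its diagonal entries $1$ and $1-\alpha_ia_{i1}a_{1i}$ are positive. By Lemma 2.3, the matrices $\widetilde M^{-1}$, $\widetilde T$, and $T$ are nonnegative, and $T$ is irreducible.

The first row of $L$ vanishes, so $SL=0$ and $PM=M+S$. Applying $\Phi$ to (3.1) gives

$$\widetilde M\le M+\gamma S=PM-(1-\gamma)S. \tag{3.2}$$

Hence $W=\widetilde M^{-1}(PM-\widetilde M)$ is nonnegative and nonzero. By (2.1),

$$I-\widetilde T=(\widetilde M^{-1}PM)(\omega M^{-1}A)=(I+W)(I-T). \tag{3.3}$$

By Lemma 2.2, choose $x>0$ and $y\ge0$ with $Tx=\rho(T)x$, $y^\top\widetilde T=\rho(\widetilde T)y^\top$, and $y^\top x=1$. Multiplying (3.3) by $y^\top$ on the left and by $x$ on the right, we obtain

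$$1-\rho(\widetilde T)=\left(1+y^\top Wx\right)\left(1-\rho(T)\right). \tag{3.4}$$

All three assertions follow if $y^\top Wx>0$. Otherwise $y^\top W=0$, because $x>0$. Then (3.3) gives $y^\top T=y^\top\widetilde T$, so $y$ is a nonnegative left eigenvector of the irreducible matrix $T$. Thus $y>0$, and $y^\top W=0$ forces $W=0$, a contradiction. □

*Remark 3.2.* Theorem 3.1 contains all of [6, Theorem 3.3]. Indeed, $a_{i1}a_{1i}<1$ implies $\alpha_ia_{i1}a_{1i}<1$. Irreducibility gives $a_{i1}\ne0$ for some $i\ge2$, so $S\ne0$ whenever all $\alpha_i>0$. Part (b), which is stated in [6] for all $\alpha_i\in[0,1]$, is trivial when $S=0$.

Taking all $\alpha_i=1$ gives [6, Theorem 3.4], without its hypothesis that $A(2:n,2:n)$ is irreducible. We have used neither $\gamma\le\omega$ nor the standing assumption of [6] that every $a_{i1}$ is nonzero.

The choice $\gamma=\omega<1$ gives the SOR result [6, Theorem 3.5], apart from its Gauss–Seidel endpoint $\omega=1$. That endpoint lies outside the main theorem, but the same idea applies to it. The condition below appears in [9, Theorem 3.3(ii)], together with irreducibility of $\widetilde A$.

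**Theorem 3.3.** *Let $A$ and $\alpha_i$ be as in Theorem 3.1, and let $\gamma=\omega=1$. If $\alpha_ia_{i1}a_{1j}\ne0$ for some $2\le j\le i\le n$, then* (a)–(c) *hold. Otherwise $\widetilde T=T$.*

*Proof.* As before, $\widetilde M^{-1}$, $\widetilde T$, and $T$ are nonnegative and (3.3) holds. Now $W=\widetilde M^{-1}E$, where

$$E=S-\Phi(SA)=\Phi(SU)\ge0 .$$

The entries of $E$ are $\alpha_ia_{i1}a_{1j}$ for $2\le j\le i$ and zero elsewhere. If $E=0$, then $\widetilde T=T$. Assume $E\ne0$, and put $\lambda=\rho(T)$.

First, $\lambda>0$. Take a cycle in the graph of $L+U$, start it at its largest vertex, and cut it after each increasing step. Each piece gives a positive entry of some $L^kU\le T$. Hence a power of $T$ has a positive diagonal entry.

As in the classical proof of the Stein–Rosenberg theorem [2], consider the irreducible matrix $B=\lambda L+U$. A vector $x\ge0$, $x\neq 0$, with $Tx=\lambda x$ satisfies $Bx=\lambda x$, so $x>0$. With $y$ chosen as before, (3.4) holds.

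Suppose that $y^\top Wx=0$. Then $y^\top W=0$, and (3.3) and (3.4) give $y^\top T=\lambda y^\top$. The nonzero vector $z^\top=y^\top\widetilde M^{-1}\ge0$ satisfies $z^\top E=0$, so $y^\top=z^\top PM$. The equation $y^\top T=\lambda y^\top$ now reads $(z^\top P)B=\lambda z^\top P$, whence $z^\top P>0$. Since $P$ and $I$ differ only in the first column, $z_i>0$ for all $i\ge2$. This contradicts $z^\top E=0$. □

In the setting of [6, Theorem 3.5] we have $\alpha_na_{n1}\ne0$, and irreducibility gives $a_{1j}\ne0$ for some $j\ge2$. So the condition of Theorem 3.3 holds with $i=n$.

## 4. AOR Method for General Preconditioners

Preconditioners $I+Q$ with $Q\ge0$ are studied in [9, 12, 13]. For $\gamma<1$, the strict comparison in [9, Theorem 3.3(i), (iii)] assumes that $\widetilde A$ is irreducible or that each of the first $n-1$ rows of $Q$ is nonzero. The last step of our main proof makes both conditions unnecessary. The splitting of $Q$ and the use of the vector $Mx$ below follow [9].

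**Theorem 4.1.** *Let $A=I-L-U$ be an irreducible $Z$-matrix, and let $0\le\gamma<1$, $0<\omega\le1$. Let $P=I+Q$, where $Q\ge0$ is nonzero and has zero diagonal. If $\widetilde A=PA$ is a $Z$-matrix with positive diagonal, then* (a)–(c) *of Theorem 3.1 hold.*

*Proof.* Lemma 2.3 applies to $A$ and $\widetilde A$. Define $W$, $x$, and $y$ as in the proof of Theorem 3.1. Then (3.3) and (3.4) hold, and it suffices to show that $y^\top Wx>0$.

Let $Q_L$ and $Q_U$ be the strictly lower and strictly upper triangular parts of $Q$. Applying $\Phi$ to $\widetilde A\le A+Q_L(I-L)+Q_U$ gives $\widetilde M\le M+\gamma Q_L(I-L)$. Hence

$$W=\widetilde M^{-1}(F+Q_UM),\qquad F=(I+Q_L)M-\widetilde M\ge(1-\gamma)Q_L. \tag{4.1}$$

By (2.2), $\rho(T)\ge1-\omega$ and

$$\left(\rho(T)-1+\omega\right)Mx=\omega\left[(1-\gamma)L+U\right]x. \tag{4.2}$$

The right side is positive because $L+U$ has no zero row, so $Mx>0$. With $z^\top=y^\top\widetilde M^{-1}\ge y^\top\widetilde D^{-1}$, we get

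$$y^\top Wx=z^\top Fx+z^\top Q_U(Mx)\ge0. \tag{4.3}$$

If this number is zero, then $z^\top F=z^\top Q_U=0$, and so $y^\top W=0$. By (3.3), $y$ is a left eigenvector of $T$. Hence $y>0$ and $z>0$. It follows that $F=Q_U=0$, and (4.1) gives $Q=0$, a contradiction. □

## 5. Examples

Both examples are computed exactly. For $a>0$, let

$$C=\begin{bmatrix}1&-a&0\\0&1&-a\\-a&0&1\end{bmatrix}. \tag{5.1}$$

*Example 5.1.* Take $A=C$, $\alpha_2=\alpha_3=1$, $\gamma=0$, and $\omega=1$. Then

$$T=\begin{bmatrix}0&a&0\\0&0&a\\a&0&0\end{bmatrix},\qquad \widetilde T=\begin{bmatrix}0&a&0\\0&0&a\\0&a^2&0\end{bmatrix},\qquad W=\begin{bmatrix}0&0&0\\0&0&0\\a&0&0\end{bmatrix}. \tag{5.2}$$

Here $\rho(T)=a$, $\rho(\widetilde T)=a^{3/2}$, $x=(1,1,1)^\top$, and $y=(0,\sqrt a,1)^\top/(1+\sqrt a)$. Identity (3.4) becomes

$$1-a^{3/2}=\left(1+\frac{a}{1+\sqrt a}\right)(1-a), \tag{5.3}$$

and all three cases of Theorem 3.1 occur. The matrices $\widetilde A$, $\widetilde T$, and $A(2:3,2:3)$ are reducible. Moreover, $Wx$ and $y^\top\widetilde M^{-1}=y^\top$ both have zero entries, so neither positivity condition of [9, Lemma 2.11] holds.

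*Example 5.2.* Take $A=C^\top$, $\alpha_2,\alpha_3\in(0,1]$, and $\gamma=\omega=1$. Then $S\ne0$, but

$$\widetilde T=T=\begin{bmatrix}0&0&a\\0&0&a^2\\0&0&a^3\end{bmatrix}. \tag{5.4}$$

Thus the hypothesis $\gamma<1$ cannot be dropped from Theorems 3.1 and 4.1.
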